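\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,graphicx,cite}

\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\tth}{\tilde{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{A Spectral Criterion for Self-Tuning under Exponential Forgetting with Bounded Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper analyses the bounded-covariance forgetting algorithm of Shin and Lee inside the minimum variance self-tuning regulator. The plant is a minimum-phase ARX system satisfying coprimeness conditions, the noise is i.i.d.\ with a bounded positive density and all moments, and the estimated input gain is kept above a known lower bound. One matrix, computed from the optimally controlled loop, decides whether self-tuning is possible, provided it has no eigenvalue on the imaginary axis. If its eigenvalues have positive real parts, the regulator self-tunes with positive probability. Its regret is then asymptotic to a constant times $\sqrt{T}$, but the estimate diverges like $\sqrt{t}$. Otherwise, the regulator almost surely fails to self-tune, and its regret eventually exceeds $T^{1-\eta}$ for every $\eta>0$. For a given plant and noise, self-tuning is almost sure once the forgetting factor is close enough to one. Yet every choice of the two design parameters fails on some six-parameter plant with Gaussian noise.
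\end{abstract}
\end{frontmatter}

\section{Introduction}
Exponential forgetting (EF) allows recursive least squares to follow a plant that changes. It converges exponentially under persistent excitation (PE) \cite{Johnstone}, but without PE its covariance matrix can grow without bound. The accepted remedy for this estimator windup is to bound the covariance, by directional forgetting \cite{Kulhavy,Cao} or by resetting \cite{Salgado}.

Shin and Lee \cite{Shin} obtain the bound in a simple way: they keep the forgetting factor $\mu$ and add $\delta I$ to the information matrix at each step. From the resulting bounds and a noise-free stability analysis, they infer that windup is prevented and adaptation capability retained, and they name indirect adaptive control as an application. Lai and Bernstein studied the same recursion as exponential resetting \cite{LaiER}, and proved robustness to bounded noise under PE for a class of algorithms containing it \cite{LaiGF}.

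These results do not cover an adaptive regulator, where the data depend on the noise and good control removes the excitation. The basic example is the self-tuning regulator \cite{AW}. Its stochastic theory mainly concerns vanishing gains. Stability and optimality were proved for gradient estimators in \cite{GRC}, and for least squares with known or modified input gain in \cite{GuoChen,Guo95}. Liu \cite{Liu} recently treated unmodified least squares with unknown input gain. For non-vanishing gains, drift and bursting are known to be possible \cite{Anderson,Tsakalis}. We are not aware of a published result that determines when a forgetting algorithm with bounded covariance self-tunes.

This paper gives such a criterion for the algorithm of \cite{Shin}. The plant is a minimum-phase ARX system of any known order satisfying coprimeness conditions, and the noise is i.i.d.\ with a bounded positive density and all moments. No excitation is added. The only safeguard is a lower bound on the estimated input gain. The criterion involves the matrix $M=\E[P_t\phi_t\phi_t^T]$, evaluated in the optimally controlled loop and restricted to the subspace that this loop excites.

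If all eigenvalues of $M$ have positive real parts, the controller converges to the optimal one with positive probability. The probability is one, for every $\delta>0$, when $\mu$ exceeds a threshold depending on the plant and the noise. However, when the controller converges, the estimate diverges like $\sqrt t$, although the covariance approaches a stationary process. The regulator also becomes ever slower to react to plant changes that leave the loop stable. Thus the covariance bound secures neither a bounded estimate nor adaptation capability.

If $M$ has an eigenvalue with negative real part and none on the imaginary axis, the regulator almost surely fails to self-tune, and its regret is at least nearly linear. For every $\mu\in(0,1)$ and $\delta>0$, this happens for some plant with Gaussian noise. The obstruction comes from the matrix gain: for a gradient estimator the corresponding matrix is symmetric and positive semi-definite.

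The analysis uses the orthogonality of regressor and estimate exploited by Becker, Kumar and Wei \cite{BKW}, and averaging in the spirit of Ljung \cite{Ljung}. The failure result is related to the avoidance of unstable points in stochastic approximation \cite{Pemantle}. Here, however, the decreasing step size is created by the divergence of the estimate and cannot be assumed.

Section~\ref{sec:pre} describes the loop and derives basic lemmas. Section~\ref{sec:global} gives its global properties. The criterion is proved in Section~\ref{sec:crit}, and the failing plants are constructed in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Let $p,q\ge1$ and $n=p+q$. The plant is $y_t=\phi_t^T\theta+w_t$, where
\begin{align*}
\phi_t&=[y_{t-1},\dots,y_{t-p},u_{t-1},\dots,u_{t-q}]^T,\\
\theta&=[a_1,\dots,a_p,b_1,\dots,b_q]^T.
\end{align*}
Let $z$ be the backward shift. For $x\in\mathbb R^n$, define polynomials by $x^T\phi_t=A_x(z)y_{t-1}+B_x(z)u_{t-1}$, and put $A=A_\theta$, $B=B_\theta$. The following is assumed throughout.
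\begin{itemize}
\item[A1] $B(z)\ne0$ for $|z|\le1$, and $b_1\ge\beta$ for a known $\beta>0$.
\item[A2] $B$ is coprime to $A$ and to $1-zA$, and $(a_p,b_q)\neq(0,0)$.
\item[A3] The $w_t$ are i.i.d.\ with mean zero, variance $\sigma^2$, finite moments of all orders and a bounded, everywhere positive density.
\end{itemize}

Let $\iota_y,\iota_u$ be the first and the $(p+1)$th coordinate vectors, and $\mathcal H=\{x:\iota_u^Tx\ge\beta\}$. The input $u_{t-1}$ is determined by $\phi_t^T\hth_{t-1}=0$. For $\mu\in(0,1)$ and $\delta>0$, the estimator of \cite{Shin} is:
\begin{equation}\label{eq:alg}
\begin{aligned}
R_t&=\mu R_{t-1}+\delta I+\phi_t\phi_t^T,\qquad P_t=R_t^{-1},\\
\theta_t'&=\hth_{t-1}+g_t(y_t-\phi_t^T\hth_{t-1}),\qquad g_t=P_t\phi_t.
\end{aligned}
\end{equation}
To avoid division by zero, $\hth_t$ is the projection of $\theta'_t$ onto $\mathcal H$ in the norm $|x|_{R_t}=(x^TR_tx)^{1/2}$, as in \cite{GoodwinSin}. Put $\rho=\delta/(1-\mu)$. We take $\hth_0\in\mathcal H$ and, as in \cite{Shin}, $R_0\ge\rho I$. Then
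\[
S_t:=R_t-\rho I=\mu S_{t-1}+\phi_t\phi_t^T\ge0,
\]
so that $P_t\le I/\rho$ and $|g_t|\le\rho^{-1/2}$. Write
\[
r_t=|\hth_t|,\quad v_t=\hth_t/r_t,\quad v_*=\theta/|\theta|,\quad e_t=\phi_t^T\theta .
\]
The controller depends on $\hth_t$ only through $v_t$, and $v_*$ gives minimum variance.

\begin{definition}
The regulator self-tunes if $v_t\to v_*$. Its regret is $J_T=\sum_{t\le T}(y_t-w_t)^2=\sum_{t\le T}e_t^2$.
\end{definition}

Let $\chi_t$ be $\phi_{t+1}$ with $u_t$ replaced by zero. Then $\chi_t=\Phi\phi_t+\iota_yw_t$, where $\Phi$ has first row $\theta^T$, row $p+1$ equal to zero, and shifts in the other rows. With $L(x)=I-\iota_ux^T/(\iota_u^Tx)$, we have:
\begin{equation}\label{eq:loop}
\phi_{t+1}=L(v_t)\chi_t=L(v_*)\chi_t+\iota_ue_{t+1}/b_1 .
\end{equation}
The state $Z_t=(\hth_t,S_t,\chi_t)$ is a continuous function of $(Z_{t-1},w_t)$. Let $\mathcal Z_Y$ be the set of states with $\|S\|+|\chi|\le Y$; it places no bound on $\hth$.

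The assumptions have three algebraic consequences. Put
\[
\Delta_{x,x'}=A_xB_{x'}-A_{x'}B_x,\quad C_x=(1-zA)B_x+zBA_x .
\]
First, A2 shows that $C_x=0$ only for $x=0$. The transfer function from $u$ to $x^T\phi$ is $zC_x/(1-zA)$, so $(\Phi,\iota_u)$ is controllable. Second, let $\Omega$ be the set of $x$ such that $\iota_u^Tx>0$, $B_x(z)\ne0$ for $|z|\le1$, and $\Delta_{x,x'}=0$ only for multiples $x'$ of $x$. This is an open cone containing $\theta$. Third, $L(v_*)\Phi$ is Schur stable by A1. We can therefore fix a norm $|\cdot|_*$, numbers $\lambda,\psi_0\in(0,1)$ and a cap
\[
\mathcal C=\{v:|v|=1,\ |v-v_*|\le\psi_0\}\subset\Omega
\]
on which $\|L(v)\Phi\|_*\le\lambda$. They do not depend on $\mu,\delta$.

Extend the noise independently to $t\le0$. For $v\in\mathcal C$, the stationary loop with the fixed controller $v$ is:
\begin{align*}
\phi^v_{t+1}&=L(v)(\Phi\phi^v_t+\iota_yw_t),& y_t^v&=\theta^T\phi^v_t+w_t,\\
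S^v_t&=\mu S^v_{t-1}+\phi^v_t\phi^{vT}_t,& g^v_t&=(\rho I+S^v_t)^{-1}\phi^v_t .
\end{align*}
Both $\phi^v_t$ and $g^v_t$ lie in $v^\perp$.

\begin{definition}
The matrices $G(v)$, $M(v)$ and $Q(v)$ are the respective means of
\begin{equation}\label{eq:zeta}
\phi_t^v\phi_t^{vT},\qquad g_t^v\phi_t^{vT},\qquad g_t^vg_t^{vT}(y_t^v)^2 .
\end{equation}
They annihilate $v$. Their eigenvalues and definiteness always refer to $v^\perp$. Their values at $v_*$ are $G$, $M$ and $Q$, and $\alpha=(\tr Q)^{1/2}>0$.
\end{definition}

Below, $c$ and $C$ are positive constants that can change from line to line. Put $\bar R_t=\mu R_{t-1}+\delta I$, $\xi_t=\phi_t^T\bar R_t^{-1}\phi_t$ and $h_t=\phi_t^TP_t\phi_t=\xi_t/(1+\xi_t)$.

\begin{lemma}\label{lm:energy}
For $\theta^\circ\in\mathcal H$, put $\tth_t=\hth_t-\theta^\circ$, $V_t=|\tth_t|^2_{R_t}$ and
\[
d_t=\frac{y_t^2}{1+\xi_t}+(1-\mu)\tth_{t-1}^TS_{t-1}\tth_{t-1}+|\hth_t-\theta_t'|_{R_t}^2 .
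\]
For any output sequence,
\begin{gather}
V_t+d_t\le V_{t-1}+(y_t-\phi_t^T\theta^\circ)^2,\label{eq:energy}\\
\rho|\hth_t-\hth_{t-1}|^2\le\min\{2d_t,\,y_t^2\}.\label{eq:step}
\end{gather}
\end{lemma}
\begin{pf}
Since $\phi_t^T\tth_{t-1}=-\phi_t^T\theta^\circ$, expansion gives
\[
|\theta_t'-\theta^\circ|_{R_t}^2=|\tth_{t-1}|^2_{\bar R_t}+(y_t-\phi_t^T\theta^\circ)^2-(1-h_t)y_t^2 .
\]
The identity $\bar R_t=R_{t-1}-(1-\mu)S_{t-1}$ and the projection inequality yield \eqn{eq:energy}. The first bound in \eqn{eq:step} follows from $\rho|g_t|^2\le\xi_t/(1+\xi_t)^2$. The second holds because the projection is non-expansive and $|g_t|_{R_t}\le1$.
\end{pf}

Unless stated otherwise, $\theta^\circ=\theta$. Then $V_T+\sum_{t\le T}d_t\le(\sigma^2+o(1))T$ almost surely (a.s.), and $r_t=O(\sqrt t)$. The next lemma is standard; see \cite{Wu}.

\begin{lemma}\label{lm:moment}
Let $\zeta_t\in L^k$, $k\ge2$, be a stationary function of $(w_t,w_{t-1},\dots)$. Suppose that replacing $w_{t-j}$ by an independent copy changes $\zeta_t$ by at most $\vartheta_j$ in $L^k$. For deterministic $c_t$,
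\[
\Big\|\sum c_t(\zeta_t-\E\zeta_t)\Big\|_{L^k}\le C_k\Big(\sum c_t^2\Big)^{1/2}\sum_j\vartheta_j .
\]
\end{lemma}
\begin{pf}
With $\mathcal F_t=\sigma(w_s,s\le t)$, write $\zeta_t-\E\zeta_t$ as the sum over $j\ge0$ of $\E[\zeta_t|\mathcal F_{t-j}]-\E[\zeta_t|\mathcal F_{t-j-1}]$. For each $j$, these are martingale differences of norm at most $\vartheta_j$, and Burkholder's inequality \cite{HH} applies.
\end{pf}

The processes in \eqn{eq:zeta} are locally Lipschitz functions of $(S_t^v,\phi_t^v,w_t)$ with polynomially growing constants. Hence their $\vartheta_j$ decay geometrically for every $k$, uniformly on $\mathcal C$, and their means are Lipschitz in $v$.

Let $\varsigma_t$ be the least singular value of the Hankel matrix $H_t=[w_{t-1-i-j}]_{i,j=0}^{n-2}$. Up to sign, $\det H_t$ is monic of degree $n-1$ in the antidiagonal entry, so A3 gives $\Pr(|\det H_t|\le s)\le Cs^{1/(n-1)}$. As $\varsigma_t\ge|\det H_t|/\|H_t\|^{n-2}$, we have $\E\varsigma_t^{-c}<\infty$ for some $c>0$.

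\begin{lemma}\label{lm:pos}
$G(v)\ge cI$ on $\mathcal C$. There is $\mu_1<1$ such that $M(v)+M(v)^T>0$ for all $v\in\mathcal C$, $\mu\in[\mu_1,1)$ and $\delta>0$.
\end{lemma}
\begin{pf}
We work on $v^\perp$, with constants independent of $v$, $\delta$ and $\mu\ge1/2$. The loop equations give $C_v(z)x^T\phi^v_t=\Delta_{x,v}(z)w_{t-1}$. For $x\perp v$, the coefficient vector of $\Delta_{x,v}$ has norm at least $c|x|$. Hence
\[
\textstyle\sum_{j=0}^{2n}(x^T\phi^v_{t-j})^2\ge c\varsigma_t^2|x|^2 .
\]
This proves $G(v)\ge cI$. It also gives $S^v_t\ge c_k\max_{0\le i<k}\varsigma^2_{t-2ni}I$ for every $k$. These $k$ variables are independent, so $(S_t^v)^{-1}$ is bounded in $L^4$.

Put $\hat S=(1-\mu)S_t^v$. Lemma~\ref{lm:moment} gives $\|\hat S-G(v)\|_{L^8}\le C(1-\mu)^{1/2}$. Thus $\hat S\ge cI/2$ outside an event of probability $C(1-\mu)^4$, and H\"older's inequality bounds $\hat S^{-1}$ in $L^2$. Now
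\[
M(v)/(1-\mu)=\E[(\delta I+\hat S)^{-1}\phi_t^v\phi_t^{vT}].
\]
By the resolvent identity, this differs by at most $C(1-\mu)^{1/2}/(1+\delta)$ from $(\delta I+G(v))^{-1}G(v)\ge cI/(1+\delta)$.
\end{pf}

\section{Global Analysis of the Closed Loop}\label{sec:global}
\subsection{Information Matrix Boundedness}
The upper bound on $R_t$ in \cite{Shin} assumes bounded data. In closed loop a substitute has to be proved, although the controller gains are unbounded. Put $K_t=\sum_{j=t-1}^{t+n}(1+d_j+w_j^2)$. By Lemma~\ref{lm:energy}, $\limsup T^{-1}\sum_{t\le T}K_t\le C$ a.s.

\begin{lemma}\label{lm:jump}
$|\phi_t|\le CK_t^C(1+|\phi_{t-1}|)$ for $t\ge2$.
\end{lemma}
\begin{pf}
Write $X\lesssim X'$ for $X\le CK_t^CX'$, and put $\Lambda=|u_{t-1}|/(1+|\chi_{t-1}|)$. It suffices to prove $\Lambda\lesssim1$. We may thus suppose that $\Lambda$ exceeds each of the finitely many thresholds $CK_t^C$ needed below.

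We have $P_{j+1}\le\bar R_{j+1}^{-1}\le P_j/\mu$ and $|\phi_j|_{P_j}\le1$. From $\phi_t=\chi_{t-1}+u_{t-1}\iota_u$ it follows that $|\iota_u|_{P_j}\le C/\Lambda$ for $t\le j<t+n$. For $t<j<t+n$, therefore,
\[
|y_j|\le d_j^{1/2}(1+\xi_j)^{1/2}\lesssim1+|\chi_{j-1}|+|u_{j-1}|/\Lambda .
\]
As $b_1u_{j-1}=y_j-w_j-\theta^T\chi_{j-1}$, we get $|u_{j-1}|\lesssim1+|\chi_{j-1}|$. By induction, $|u_{j-1}|\lesssim|u_{t-1}|$. For $0\le i<n$,
\begin{align*}
u_{t-1}\Phi^i\iota_u={}&\phi_{t+i}-\Phi^i\chi_{t-1}\\
&-\textstyle\sum_{l<i}\Phi^l(\iota_uu_{t+i-1-l}+\iota_yw_{t+i-1-l}).
\end{align*}
Induction on $i$ gives $|\Phi^i\iota_u|_{P_{t+n-1}}\lesssim1/\Lambda$. By controllability, $\|P_{t+n-1}\|\lesssim\Lambda^{-2}$, so $S_{t+n-1}\ge I$. The second term of $d_{t+n}$ now gives $|\hth_{t+n-1}|\lesssim1$, and \eqn{eq:step} gives $|\hth_{t-1}|\lesssim1$. Finally, the control law implies $\Lambda\le|\hth_{t-1}|/\beta$.
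\end{pf}

The upper density of a set $\mathcal T$ of times is $\limsup T^{-1}\#(\mathcal T\cap[1,T])$.

\begin{theorem}[Boundedness of $R_t$]\label{thm:tight}
For all $\mu\in(0,1)$, $\delta>0$ and $\eta>0$, there is $Y$ such that a.s.\ $\{t:Z_t\notin\mathcal Z_Y\}$ has upper density at most $\eta$. Moreover, $\log\det R_T=o(T)$ a.s.
\end{theorem}
\begin{pf}
Fix $\lambda'\in(\max\{\lambda,\sqrt\mu\},1)$ and a large $Y$. Put $U_0=Y$ and
\[
U_t=\max\{\lambda'U_{t-1},\,|\phi_t|_*,\,Y\}.
\]
Call $t\ge2$ a jump if $U_t>\max\{\lambda'U_{t-1},Y\}$. At a jump, \eqn{eq:loop} gives
\[
(1-\lambda/\lambda')|\phi_t|_*\le C(|w_{t-1}|+|w_t|+|y_t|),
\]
so $|\phi_t|^2\le CK_t(1+\xi_t)$. If also $K_t\le\sqrt Y$, then $\xi_t\ge c|\phi_t|^2/\sqrt Y$, because $|\phi_t|\ge cY$.

We charge these times to decreases of the covariance, adapting an idea of \cite{GuoChen}. Since $\bar R_t^{-1}-P_t$ is positive semi-definite of rank one, the following ratio is the least ratio of the two quadratic forms. Testing with $\phi_t$ gives
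\[
\frac{\det(P_t+I/Y)}{\det(\bar R_t^{-1}+I/Y)}\le\frac{1+|\phi_t|^2/Y}{\xi_t}\le\frac{C}{\sqrt Y}.
\]
At all times the ratio is at most one, and $\bar R_t^{-1}+I/Y\le(P_{t-1}+I/Y)/\mu$. Since $\log\det(P_t+I/Y)$ is bounded, these jumps have upper density at most $C/\log Y$. The times with $K_t>\sqrt Y$ have upper density at most $C/\sqrt Y$.

At a jump, $\log(U_t/U_{t-1})\le C(1+\log K_t)$ by Lemma~\ref{lm:jump}. By the Cauchy--Schwarz inequality, the increases of $\log U_t$ up to $T$ total at most $CT/\sqrt{\log Y}+o(T)$. At any other time, $U_t=Y$ or $U_t=\lambda'U_{t-1}$. Hence both $\limsup T^{-1}\log U_T$ and the upper density of $\{t:U_t>Y\}$ are at most $C/\sqrt{\log Y}$. Finally, $\tr S_t\le\mu^t\tr S_0+CU_t^2$ and $|\chi_t|\le CU_{t+1}$. As $Y$ is arbitrary, both claims follow.
\end{pf}

\begin{lemma}\label{lm:align}
There is $\mu_2<1$ with the following property. For $\mu\in[\mu_2,1)$ and $\delta>0$ there is $Y$ such that a.s., for infinitely many $t$, $Z_t\in\mathcal Z_Y$ and either $r_t\le Y$ or $|v_t-v_*|\le\psi_0/2$.
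\end{lemma}
\begin{pf}
Put $\ell=n\log(1/\mu)$. We have
\[
h_t\le\log(1+\xi_t)\le\log(\det R_t/\det R_{t-1})+\ell,
\]
so $\sum_{t\le T}h_t\le\ell T+o(T)$ by Theorem~\ref{thm:tight}. By \eqn{eq:energy}, $\sum(1-h_t)(e_t+w_t)^2\le V_0+\sum w_t^2$. The sequences $h_t,e_t$ are predictable, and $\sum c_tw_t=o(\sum c_t^2)+O(1)$ a.s.\ for predictable $c_t$ \cite{HH}. Thus
\[
\textstyle\limsup T^{-1}\sum_{t\le T}(1-h_t)e_t^2\le\sigma^2\ell .
\]
For $\eta>0$, the times with $|e_t|>\eta$ therefore have upper density at most $2\ell(1+\sigma^2/\eta^2)$.

Choose $c_1>0$ with $\Pr(\varsigma_t\ge c_1)\ge1/2$. Given $\eta$, take $\mu$ close to one and then $Y_1$ large. By the ergodic theorem and Theorem~\ref{thm:tight}, infinitely many $t$ satisfy $\varsigma_t\ge c_1$, $Z_t\in\mathcal Z_{Y_1}$ and $|e_j|\le\eta$ for $t-2n\le j\le t$. For these $j$, both $\phi_j$ and $y_j$ are bounded. By \eqn{eq:step},
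\[
|v_t^T\phi_j|=|(\hth_t-\hth_{j-1})^T\phi_j|/r_t\le C'/r_t,
\]
where $C'$ depends on $Y_1,\mu,\delta$. Apply the plant identity
\[
B(z)x^T\phi_j=\Delta_{x,\theta}(z)y_{j-1}+B_x(z)e_j
\]
with $x=v_t$ and $j=t-n+2,\dots,t$. It shows that $H_t$ maps the coefficient vector of $\Delta_{v_t,\theta}$ to a vector of norm at most $C(\eta+C'/r_t)$. So $v_t$ is within $C(\eta+C'/r_t)$ of $\pm v_*$, with $C$ independent of $\mu,\delta$. When this bound is small, $\iota_u^Tv_t>0$ excludes the minus sign. Choose $\eta$ first, then $\mu_2$, then $Y$.
\end{pf}

\subsection{Reachable Estimates}
\begin{lemma}\label{lm:reach}
Let $v\in\Omega$ be a unit vector. From any state, there are arbitrarily large $\kappa$ such that finite noise sequences bring the state arbitrarily close to $(\kappa v,0,0)$.
\end{lemma}
\begin{pf}
Choosing the noise amounts to choosing the outputs. The closure of the reachable set is forward invariant, by continuity. Let $\Theta$ be the closed set of $x$ for which $(x,0,0)$ lies in this closure.

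Take $\theta^\circ\in\Omega\cap\mathcal H$ and apply $y_t=\phi_t^T\theta^\circ$. By Lemma~\ref{lm:energy}, $\sum d_t<\infty$, so $y_t=o(1+|\phi_t|)$. \eqn{eq:loop} for the minimum-phase plant $\theta^\circ$ gives $\phi_t\to0$, and so $S_t\to0$. The estimates are bounded, and each limit point $x'$ satisfies
\begin{equation}\label{eq:limit}
x'\in\Theta,\qquad \rho|x'-\theta^\circ|^2\le V_0-\textstyle\sum d_t .
\end{equation}

Let $x$ be a point of $\Theta$ nearest to $\theta^\circ$. From $(x,0,0)$ apply $y_1=1$, which leaves $V$ unchanged as $\phi_1=0$, and then $y_t=\phi_t^T\theta^\circ$. \eqn{eq:limit} and minimality force $y_t=0$ for $t\ge2$. Both $x$ and $\theta^\circ$ then annihilate every $\phi_t$, so $\Delta_{x,\theta^\circ}=0$. Thus $x$ is a positive multiple of $\theta^\circ$.

For unit $v\in\Omega$, put $k(v)=\sup\{\kappa:\kappa v\in\Theta\}>0$. If $k(v)$ is finite, the point of $\Theta$ nearest to $\kappa v$ is $k(v)v$ for all large $\kappa$. Letting $\kappa\to\infty$ gives $v^Tx\le k(v)$ on $\Theta$. Hence $k(v)\ge k(v')\,v^Tv'$ whenever $v^Tv'>0$, infinite values included. Dividing a short arc of length $s$ from $v$ to $v'$ into $N$ equal parts gives $k(v)\ge k(v')\cos^N(s/N)$. Letting $N\to\infty$ and using symmetry shows that $k$ is locally constant.

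Suppose $k(v)<\infty$. From $(k(v)v,0,0)$ apply $y_1=1$, $y_2=s$ and zeros afterwards. The only update is $s\phi_2/(\rho+|\phi_2|^2)$, which is non-zero and orthogonal to $v$. Take $s$ small, with a sign that does not decrease $\iota_u^T\hth$. The new estimate $x'$ lies in $\Omega$, so $\phi_t\to0$ and $x'\in\Theta$. But $|x'|>k(v)$, which contradicts local constancy.
\end{pf}

\begin{remark}\label{rem:compact}
Suppose that from every state of a compact set some finite noise sequence produces a trajectory satisfying given strict inequalities between continuous functions. By A3, continuity and a finite subcover, they are then satisfied within a fixed time with probability bounded away from zero. Lemma~\ref{lm:reach} will be used in this way.
\end{remark}

\section{Spectral Criterion}\label{sec:crit}
\subsection{Dynamics of Large Estimates}
Fix $\mu,\delta,Y$. Start in $\mathcal Z_Y$ with $r_0$ large, and put $\tau_t=r_0^2+t$. Let $\Pi$ be the orthogonal projector onto $\theta^\perp$, and write
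\[
\hth_t=\kappa_t\theta+x_t,\qquad x_t=\Pi\hth_t,\qquad W_t=x_tx_t^T/\kappa_t .
\]
Fix a small $\epsilon>0$. We write $\Ot(X)$ for a quantity bounded by $C\tau^{k\epsilon}X$. Here $k$ is an absolute constant, $\tau$ is taken at the latest time involved, and $C$ is independent of time and of the initial state. The factor $\tau^{k\epsilon}$ can thus be made smaller than any given power of $\tau$.

There is an event $\mathcal G$, whose probability tends to one uniformly as $r_0\to\infty$, on which $|w_t|\le\tau_{|t|}^\epsilon$ for all $t$ and, for all $0\le s<t$,
\begin{gather}
\sum_{j=s+1}^t(\zeta^v_j-\E\zeta^v_j)=\Ot(\sqrt{t-s}),\label{eq:G1}\\
\Big|\sum_{j=s+1}^tc_jw_j\Big|\le\tau_t^\epsilon\Big(1+\sum_{j=s+1}^t|c_j|^2\Big)^{1/2+\epsilon}.\label{eq:G2}
\end{gather}
Here $v\in\mathcal C$ is arbitrary, $\zeta^v$ is any process in \eqn{eq:zeta}, and $c_j$ is any of the predictable sequences $g_j$, $\hth_{j-1}^Tg_j$, $g_jx_{j-1}^T$.

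Indeed, Markov's inequality with a high moment and a union bound give the bound on $w_t$. With Lemma~\ref{lm:moment}, they give \eqn{eq:G1} on a net of mesh $1/\tau_t$. It extends to $\mathcal C$ because $\zeta_j^v$ is then Lipschitz in $v$ with constant $\Ot(1)$. For \eqn{eq:G2}, stop the sum before $1+\sum|c_j|^2$ exceeds $2^i$. By Burkholder's inequality its $k$th moment is at most $C_kt2^{ik/2}$, and a union bound over $i,s,t$ applies.

Put $c_0=\frac12\min\{\alpha^2,\alpha^{-2}\}$. Let $T_*$ be the first $t$ with $v_t\notin\mathcal C$ or $r_t^2/\tau_t\notin[c_0,1/c_0]$.

\begin{lemma}\label{lm:local}
For small $\epsilon$ and large $r_0$, the following holds on $\mathcal G$ for $0\le s<t\le T_*$, with $N=t-s$.

(a) If $N=\lceil\tau_s^{1/3}\rceil$, then $\hth_t-\hth_s=N[M(v_s)\theta+\Ot(\tau_s^{-1/6})]$.

(b) $r_t^2=r_0^2+\alpha^2t+\Ot\big(\tau_t^{1/2}+\sum_{j<t}|v_j-v_*|\big)$.

(c) If $N\ge\tau_s^{1/10}$ and $X=\sum_{j=s}^{t-1}W_j$, then
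\begin{gather*}
x_tx_t^T-x_sx_s^T=-MX-XM^T+NQ+E_1,\\
\textstyle\sum_{j=s+1}^t\kappa_{j-1}e_j^2=\tr(GX)+E_2,\\
|E_i|\le(C_0\bar\psi+C\tau_s^{-\epsilon})(\tr X+N)+\Ot(\tau_t^{1/2}).
\end{gather*}
Here $\bar\psi=\max_{s\le j<t}|v_j-v_*|$, and $C_0$ does not depend on $\epsilon$ or $Y$.
\end{lemma}
\begin{pf}
For $j\le T_*$, the contraction on $\mathcal C$ gives $\phi_j,y_j,S_j=\Ot(1)$. As $\iota_u^T\hth_{j-1}\ge c\tau_j^{1/2}$, the projection is inactive. Hence $\hth_j-\hth_{j-1}=g_jy_j$ and $v_j-v_{j-1}=\Ot(\tau_j^{-1/2})$. For $v\in\mathcal C$,
\begin{align*}
\phi_{i+1}-\phi^v_{i+1}={}&L(v_i)\Phi(\phi_i-\phi_i^v)\\
&+(L(v_i)-L(v))(\Phi\phi^v_i+\iota_yw_i).
\end{align*}
Sum this recursion and that of $S_j-S_j^v$; the geometric weights absorb polynomial factors in the lag. For some $\lambda_1<1$ we obtain:
\begin{multline}\label{eq:compare}
|\phi_j-\phi_j^v|+\|S_j-S_j^v\|+|g_j-g_j^v|\\
=\Ot(|v_{j-1}-v|+\tau_j^{-1/2}+\lambda_1^j).
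\end{multline}
Take $v=v_s$ and use \eqn{eq:G1}. On any block $(s,s+N]$ with $N\le2\tau_s^{1/3}$, the averages of $\phi_j\phi_j^T$, $g_j\phi_j^T$ and $g_jg_j^Ty_j^2$ are
\begin{equation}\label{eq:block}
G(v_s),\ M(v_s),\ Q(v_s),\ \text{up to }\Ot(N^{-1/2}).
\end{equation}
Since $g_jy_j=g_j\phi_j^T\theta+g_jw_j$, this and \eqn{eq:G2} prove (a).

For (b), we have
\[
r_j^2-r_{j-1}^2=2\hth_{j-1}^Tg_j(e_j+w_j)+|g_j|^2y_j^2 .
\]
As $g^v_j\perp v$, \eqn{eq:compare} with $v=v_{j-1}$ gives $\hth_{j-1}^Tg_j=\Ot(1+\tau_j^{1/2}\lambda_1^j)$. Also $e_j=|\theta|\phi_j^T(v_*-v_{j-1})$. Sum over $j$, using \eqn{eq:G2} for the term in $w_j$. For the last term use Eqns.~(\ref{eq:G1}) and (\ref{eq:compare}) with $v=v_*$.

For (c), the control law gives $e_j=-\phi_j^Tx_{j-1}/\kappa_{j-1}$. Thus $\kappa_{j-1}e_j^2=\phi_j^TW_{j-1}\phi_j$, and the increment of $x_jx_j^T$ is $F_j+F_j^T+\Pi g_jg_j^T\Pi y_j^2$, where
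\[
F_j=-\Pi g_j\phi_j^TW_{j-1}+\Pi g_jx_{j-1}^Tw_j .
\]
Divide $(s,t]$ into blocks such that the block starting at $i$ has length between $\tau_i^{1/10}$ and $3\tau_i^{1/10}$. Since $\kappa_i\asymp\tau_i^{1/2}$ and $\hth$ moves by $\Ot(\tau_i^{1/10})$ on this block, $W_j-W_i=\Ot(\tau_i^{-1/10})(1+\tr W_i)$ there. Replace $W_{j-1}$ by $W_i$, and apply \eqn{eq:block} and the Lipschitz continuity of $G,M,Q$. This gives the main terms with the stated error. By \eqn{eq:G2}, the remaining martingale is
\[
\Ot\big((1+\tau_t^{1/2}\tr X)^{1/2}\big)\le\tau_t^{-\epsilon}\tr X+\Ot(\tau_t^{1/2}).
\]
\end{pf}

\subsection{Self-Tuning and Windup}
Call $M$ positive stable if its eigenvalues have positive real parts. In that case, let $\Sigma$ solve $M\Sigma+\Sigma M^T=Q$ on $\theta^\perp$. Let $\mathcal E$ be the event that $e_t\to0$, $S_t-S_t^{v_*}\to0$ and
\begin{equation}\label{eq:main}
\frac{\hth_t}{\sqrt t}\to\alpha\frac{\theta}{|\theta|},\qquad
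\frac{J_T}{\sqrt T}\to\frac{2|\theta|\tr(G\Sigma)}{\alpha}>0 .
\end{equation}
On $\mathcal E$, the average of $y_t^2$ tends a.s.\ to $\sigma^2$, and that of $u_t^2$ is bounded by \eqn{eq:loop}.

\begin{lemma}\label{lm:capture}
Let $M$ be positive stable. There is $\psi>0$ such that, for every $Y$, $\Pr(\mathcal E)\to1$ as $r_0\to\infty$, uniformly over $Z_0\in\mathcal Z_Y$ with $|v_0-v_*|\le\psi$. If $\mu\ge\mu_1$, one can take $\psi=\psi_0/2$.
\end{lemma}
\begin{pf}
We use a smooth function $f$, homogeneous of degree zero, such that on a cap $|v-v_*|\le\psi_1\le\psi_0$,
\[
f\asymp|v-v_*|^2,\qquad \nabla f^TM(v)\theta\le-cf .
\]
For $v=\kappa\theta+x$ with $x\perp\theta$, we have $M(v)\theta=-M(v)x/\kappa$. So $f=x^T\Gamma x/\kappa^2$, with $M^T\Gamma+\Gamma M=I$, works for small $\psi_1$. If $\mu\ge\mu_1$, take instead $f=|v-v_*|^2$ on the unit sphere. Its gradient is $-2(I-vv^T)v_*$, so Lemma~\ref{lm:pos} allows $\psi_1=\psi_0$. Choose $\psi$ so that $f$ is strictly smaller on the $\psi$-cap than on the boundary of the $\psi_1$-cap. In the second case $\psi=\psi_0/2$ will do.

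Work on $\mathcal G$, up to $T_*$ or the exit from the $\psi_1$-cap, whichever comes first. Use consecutive blocks as in Lemma~\ref{lm:local}(a). Both $|\nabla f|$ and $|M(v)\theta|$ are $O(\sqrt f)$, so Taylor's formula gives on each block
\[
f(v_t)\le(1-cN\tau_s^{-1/2})f(v_s)+\Ot(\tau_s^{-1/2}).
\]
By induction, $f(v_t)\le f(v_0)e^{-ct/\sqrt{\tau_t}}+\Ot(\tau_t^{-1/3})$ at the ends of blocks. Within a block, $v$ moves by $\Ot(\tau_s^{-1/6})$. So the cap is not left, and
\begin{equation}\label{eq:rate}
|v_t-v_*|\le Ce^{-ct/\sqrt{\tau_t}}+\Ot(\tau_t^{-1/6}).
\end{equation}
Lemma~\ref{lm:local}(b) now gives $r_t^2=r_0^2+\alpha^2t+\Ot(\tau_t^{5/6})$. Hence $T_*=\infty$ for large $r_0$, and the first limit in \eqn{eq:main} holds. Eqns.~(\ref{eq:compare}) and (\ref{eq:rate}) give $e_t\to0$ and $S_t-S^{v_*}_t\to0$.

Apply Lemma~\ref{lm:local}(c) with $s=\lceil\sqrt T\rceil$ and $t=T$. As $|x_s|^2+|x_T|^2=o(T)$,
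\[
MX+XM^T=TQ+o(T+\tr X).
\]
The Lyapunov operator is invertible, so $X/T\to\Sigma$. The times $j\le s$ contribute $o(T)$, and hence $T^{-1}\sum_{j\le T}\kappa_{j-1}e_j^2\to\tr(G\Sigma)$. Since $\kappa_j\sim\alpha\sqrt j/|\theta|$, summation by parts gives the second limit. It is positive because $G>0$ and $0\ne\Sigma\ge0$.
\end{pf}

\begin{theorem}[Self-tuning with windup]\label{thm:stable}
Let $M$ be positive stable. From every initial state, the regulator self-tunes with positive probability, and $\mathcal E$ holds a.s.\ on the event that it does.
\end{theorem}
\begin{pf}
Let $\pi(Z)$ be the probability of $\mathcal E$ from the state $Z$. Let $\mathcal N_Y$ consist of the states in $\mathcal Z_Y$ with $r\le Y$ or $|v-v_*|\le\psi$. By Lemma~\ref{lm:capture}, $\pi\ge1/2$ on the part of $\mathcal N_Y$ where $r$ is large. By Lemma~\ref{lm:reach} and Remark~\ref{rem:compact}, this part is reached from the rest with probability bounded away from zero. So $\inf_{\mathcal N_Y}\pi>0$ for every $Y$, and in particular $\pi>0$ everywhere.

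Up to a null set, $\mathcal E$ is unchanged by a shift of time or by resampling the past noise in $S^{v_*}$. L\'evy's zero-one law thus gives $\pi(Z_t)\to1_{\mathcal E}$ a.s. Hence $\mathcal E$ holds a.s.\ whenever some $\mathcal N_Y$ is visited infinitely often. By Theorem~\ref{thm:tight}, this is the case when $v_t\to v_*$.
\end{pf}

\begin{theorem}[Slow forgetting]\label{thm:slow}
There is $\mu_0<1$, depending only on the plant and the noise law, such that $\mathcal E$ holds a.s.\ for all $\mu\in[\mu_0,1)$, all $\delta>0$ and all initial states.
\end{theorem}
\begin{pf}
Take $\mu_0=\max\{\mu_1,\mu_2\}$. By Lemma~\ref{lm:pos}, $M$ is positive stable, and the preceding proof applies with $\psi=\psi_0/2$. By Lemma~\ref{lm:align}, some $\mathcal N_Y$ is a.s.\ visited infinitely often.
\end{pf}

\begin{corollary}[Loss of adaptation]\label{cor:slow}
Suppose that at time $T$ the plant changes to another fixed plant of the same orders, which the controller $v_*$ stabilises. For each $\eta>0$ there is $c>0$ such that a.s.\ on the event $\mathcal E$ of the unchanged loop, for all large $T$, $|v_t-v_*|\le\eta$ throughout $T\le t\le T+c\sqrt T$.
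\end{corollary}
\begin{pf}
We may take $\eta$ so small that the new loop contracts in a fixed norm while $|v_t-v_*|\le\eta$. Until this fails, \eqn{eq:step} gives $|\hth_t-\hth_T|\le C(|\phi_T|+\sum_{j=T}^t|w_j|)$. We have $|\phi_T|=o(\sqrt T)$. By Lemma~\ref{lm:moment} and the Borel--Cantelli lemma, the sum is eventually at most $Cc\sqrt T$. Compare with $r_T\sim\alpha\sqrt T$ and take $c$ small.
\end{pf}

\begin{remark}
Neither the divergence nor the loss of adaptation can be seen in $P_t$, which approaches a stationary positive definite process. The steps of $\hth_t$ keep their size, but their effect on the controller is divided by $r_t$.
\end{remark}

\subsection{Failure of Self-Tuning}
\begin{theorem}[Failure]\label{thm:fail}
Suppose that $M$ has an eigenvalue with negative real part and none on the imaginary axis. There is $\psi>0$ such that, from every initial state, a.s.\ $|v_t-v_*|>\psi$ infinitely often and, for every $\eta>0$, $J_T\ge T^{1-\eta}$ for all large $T$.
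\end{theorem}
\begin{pf}
If $x^Tg_t^{v_*}=0$ a.s., then $x^TM=0$. As $M$ is non-singular, $Q>0$. Let $\Pi_\pm$ be the spectral projectors of $M$ for the right and left half-planes. There are $\Gamma_\pm\ge0$ with $M^T\Gamma_\pm+\Gamma_\pm M=\pm\Pi_\pm^T\Pi_\pm$, and $\Gamma_-\ne0$. For large $k$, the matrix $\Gamma=k\Gamma_--\Gamma_+$ satisfies
\[
M^T\Gamma+\Gamma M<0,\qquad\tr(\Gamma Q)>0 .
\]
Take the trace of Lemma~\ref{lm:local}(c) against $\Gamma$. There is $\psi<\psi_0$ such that, for $\bar\psi\le\psi$ and large $r_0$,
\begin{equation}\label{eq:grow}
C(|x_t|^2+|x_s|^2)\ge c(\tr X+N)-\Ot(\tau_t^{1/2}).
\end{equation}
Fix $\eta\in(0,1/2)$ and $\epsilon$ small relative to $\eta$. By Theorem~\ref{thm:tight}, fix $Y$ so that the times outside $\mathcal Z_Y$ have upper density at most $1/2$. In the first two steps, $Z_0\in\mathcal Z_Y$, $r_0\to\infty$, the event $\mathcal G$ holds, and $D=\lceil r_0^{1+\eta}\rceil$.

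\emph{Step 1: $|v_t-v_*|>\psi$ for some $t\le4D$.} Lemma~\ref{lm:local}(b) gives $r_t\sim r_0$ for $t\le\min\{T_*,4D\}$. If the claim fails, then $T_*>4D$. Put
\[
\textstyle\Xi(l)=\sum_{|j-2D|<l}(|x_j|^2+r_0).
\]
For $D\le l<2D$, apply \eqn{eq:grow} with $s=2D-l$ and $t=2D+l$. We have $\tr X+N\ge c\,\Xi(l)/r_0\ge cD$, which absorbs the error $\Ot(r_0)$. Hence $\Xi(l+1)\ge(1+c/r_0)\Xi(l)$, and $\Xi(2D)\ge\exp(cr_0^\eta)$. This contradicts $\Xi(2D)\le Cr_0^4$.

\emph{Step 2: $J_{5D}\ge r_0^{1-\eta}$.} Let $s\ge0$ be the first time found in Step~1, so that $r_s\sim r_0$. Put $N=\lceil r_0^{1-\eta/2}\rceil$, and suppose the claim fails. \eqn{eq:loop} gives $\sum_{j\le5D}|\phi_j-\phi_j^{v_*}|^2=o(N)$. Summing over $s<j\le s+N$ and using \eqn{eq:G1},
\[
\textstyle\sum\phi_j\phi_j^T=N(G+o(1)),\qquad\sum|y_j|=o(r_0).
\]
By \eqn{eq:step}, $v_j-v_s=o(1)$ on this interval. As $v_{j-1}^T\phi_j=0$, it follows that $v_s^TGv_s=o(1)$. Since $G>0$ on $\theta^\perp$ and $\iota_u^Tv_s>0$, this forces $v_s\to v_*$, a contradiction.

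\emph{Step 3: bounded $r_0$.} Take $v\in\mathcal C$ with $|v-v_*|>\psi$. From $(\kappa v,0,0)$, apply one output pulse followed by zeros. The estimate stays fixed, and the $e_t$ are proportional to the pulse. They are not all zero, because $\Delta_{v,\theta}\ne0$. A large pulse therefore produces regret above one. Lemma~\ref{lm:reach} and Remark~\ref{rem:compact} make this possible with uniformly positive probability from any compact set.

Together, the three steps give $C_1,c,\pi_0>0$ with the following property. From any state of $\mathcal Z_Y$ with $|\hth|=r$, run the loop for $\lceil C_1r^{1+\eta}\rceil$ steps. With probability at least $\pi_0$, the direction is outside the $\psi$-cap at some time and the regret is at least $cr^{1-\eta}$. Call such a run a trial, and this outcome a success.

\emph{Step 4: repetition.} Start a trial whenever $Z_t\in\mathcal Z_Y$, $t\ge1$, and no trial is running. Let $s_k$ and $D_k$ be the start and length of the $k$th trial, and $I_k$ its indicator of success. As $r_t=O(\sqrt t)$, we have $D_k=O(s_k^{3/4})$. The trials are disjoint, so $\sum D_k^2/s_k^2<\infty$. Martingale convergence and Kronecker's lemma give
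\[
\textstyle\sum_{i\le k}D_i(I_i-\E[I_i|\mathcal F_{s_i}])=o(s_k).
\]
The trials cover at least $(1/2-o(1))T$ times up to $T$. So the successful ones completed by $T$ cover at least $(\pi_0/2-o(1))T$ times. Each has regret at least $cD_kr_{s_k}^{-2\eta}\ge cD_kT^{-\eta}$. Thus $J_T\ge cT^{1-\eta}$ eventually, and $\eta$ is arbitrary.
\end{pf}

Table~\ref{tab} collects the results.

\begin{table}[t]
\renewcommand*{\arraystretch}{1.3}
\centering
\caption{Closed-loop behaviour under A1--A3}\label{tab}
\resizebox{\hsize}{!}{
\begin{tabular}{llll}
\hline
Case & Self-tuning & Regret & Theorem\\
\hline
$\mu\ge\mu_0$ & Probability $1$ & $\asymp\sqrt T$ & \ref{thm:slow}\\
$M$ positive stable & Probability $>0$ & $\asymp\sqrt T$ if it self-tunes & \ref{thm:stable}\\
Other hyperbolic $M$ & Probability $0$ & $\ge T^{1-o(1)}$ & \ref{thm:fail}\\
\hline
\end{tabular}}
\end{table}

\section{Counterexample}\label{sec:ex}
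Since $\tr M>0$, Theorem~\ref{thm:fail} never applies when $n=2$. This section shows that it does apply to plants with lightly damped zeros.

\begin{theorem}\label{thm:ex}
For every $\mu\in(0,1)$ and $\delta>0$, there are a plant with $p=1$, $q=5$ and a Gaussian noise that satisfy A1--A3 and the hypothesis of Theorem~\ref{thm:fail}.
\end{theorem}
\begin{pf}
Let $0<\omega<\pi/6$, let $\omega_1,\dots,\omega_4$ be $\pm\omega,\pm3\omega$, and put $z_k=e^{i\omega_k}$. For $\varepsilon\in(0,1)$, take
\[
A=\tfrac12,\qquad B(z)=\beta\textstyle\prod_k(1-(1-\varepsilon)z_kz),
\]
with Gaussian noise of variance $\varepsilon$. A1--A3 hold. Multiplying $\delta$ and $\sigma^2$ by a common factor leaves $M$ unchanged, so it suffices to find one suitable $\delta$.

The optimal input is $u=-w/(2B)$. Expand $1/B$ in partial fractions and compute covariances. As $\varepsilon\to0$, the Gaussian process $\phi^{v_*}$ converges in its finite-dimensional laws to
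\[
\phi^0_t=\textstyle\sum_k\nu_kz_k^tf_k,\qquad f_k=[0,z_k^{-1},\dots,z_k^{-5}]^T .
\]
The $\nu_k$ are two independent non-degenerate circular Gaussian variables and their conjugates. For fixed $\delta$, the gain is bounded and the tail of the series for $S_t$ is uniformly small. So the $6\times6$ matrix $M$ converges to the matrix $M^0(\delta)$ formed from $\phi^0$. This matrix acts on the four-dimensional span of the $f_k$ and vanishes on its orthogonal complement.

Regard $F=[f_1,\dots,f_4]$ as an isomorphism onto this span, and put $E=F\operatorname{diag}(\nu_k)$. Then $\phi_0^0=E\mathbf 1$ and $S^0_0=E\mathsf KE^*$, where $\mathsf K_{kl}=1/(1-\mu\bar z_kz_l)$ defines a positive definite Gram matrix. With $m=\mathsf K^{-1}\mathbf 1$,
\[
(S_0^0)^{-1}\phi_0^0\phi_0^{0*}=(F^*)^{-1}\big[m_k\bar\nu_l/\bar\nu_k\big]_{kl}F^* .
\]
The ratios $\nu_l/\nu_k$ are integrable, and have mean zero for $k\ne l$. Also $|(\rho I+S_0^0)^{-1}\phi_0^0|\le|(S_0^0)^{-1}\phi_0^0|$. By dominated convergence, the eigenvalues of $M^0(\delta)$ on the span tend to $m_1,\dots,m_4$ as $\delta\to0$.

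The rational function $1-\sum_lm_l/(1-\mu z_lz)$ vanishes at each $\bar z_k$ and equals one at infinity. It is therefore $\mu^4\prod_l(1-z_lz)/(1-\mu z_lz)$. Comparing residues, with $\gamma=(1-\mu)/(1+\mu)$, gives:
\begin{align*}
m_l&=(1-\mu)\prod_{k\ne l}\frac{z_k-\mu z_l}{z_k-z_l}\\
&=(1-\mu)\Big(\frac{1+\mu}2\Big)^3\prod_{k\ne l}\Big(1+i\gamma\cot\frac{\omega_l-\omega_k}2\Big).
\end{align*}
Put $s_j=\gamma\cot j\omega$. The last product has real part $1+s_1^2$ for $\omega_l=\pm\omega$. For $\omega_l=\pm3\omega$ its real part is
\begin{equation}\label{eq:neg}
1-s_1s_2-s_1s_3-s_2s_3,
\end{equation}
which is negative for small $\omega$. Fix such an $\omega$, then a small $\delta$, then a small $\varepsilon$. On $\theta^\perp$, $M$ now has two eigenvalues in each open half-plane and a fifth one near zero, which must be real. Its determinant on $\theta^\perp$ is analytic in $\delta>0$. It is not identically zero, since $\rho M\to G$ as $\delta\to\infty$. An arbitrarily small change of $\delta$ thus makes the fifth eigenvalue non-zero.
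\end{pf}

\begin{remark}
For the value $\mu=0.99$ used in \cite{Shin}, \eqn{eq:neg} is negative at $\omega=0.004$. With the sampling time $0.01$ sec used there, this corresponds to sufficiently lightly damped zeros at $0.4$ and $1.2$ rad/sec. By Theorem~\ref{thm:slow}, the same plant and noise give almost sure self-tuning for $\mu$ closer to one. The dependence of $\mu_0$ on the plant and noise therefore cannot be removed.
\end{remark}

\section{Conclusion}\label{sec:con}
Under A1--A3, with the estimated input gain kept above a known bound, the spectrum of $M$ determines whether the algorithm of \cite{Shin} can tune a minimum variance regulator, unless it meets the imaginary axis. Successful tuning comes with regret of order $\sqrt T$, a diverging estimate and a loss of adaptation. When $M$ rules tuning out, the regret is at least nearly linear, and no choice of $\mu$ and $\delta$ avoids this for all plants and noise levels. Two cases remain open: eigenvalues on the imaginary axis, and whether the probability in Theorem~\ref{thm:stable} can be below one when $\mu<\mu_0$.

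\end{document}
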